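# BIAS REDUCTION OF KERNEL DENSITY ESTIMATES NEAR ZEROS OF THE DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density in a Hölder ball of order $s$ on $\mathbb R^d$ has, at each point, its own limit of accuracy. This limit is set by the hardest single alternative in the ball of twice the radius. We show that one estimate can reach the limit at every density of the ball, up to a power of $\log n$, if and only if $d=1$ or $s\le 4$. In these cases a nonnegative estimate built from jackknifed kernel estimates comes within a factor of order $\log^2 n$. For $s\le4$ the limit is found explicitly, up to a logarithmic factor. When $d\ge2$ and $s>4$, every estimate misses the limit by a power of $n$ at some density. The same dichotomy holds for the length of confidence intervals.

*Keywords and Phrases:* generalized jackknife, low density regions, local modulus of continuity, adaptive confidence intervals.

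## 1. Introduction

A nonnegative kernel cannot in general bring the bias of a density estimate below the order $h^2$. Schucany and Sommers (1977) passed this barrier by combining kernel estimates; see also Jones and Foster (1993). Rustagi and Dynin derived such a combination from pseudovalues. They showed that it keeps the main properties of the original estimate, in particular a variance of order $f(x)/(nh)$, and they studied the best choice of its two bandwidths.

That variance formula is not uniform in $f$. Near a zero of a smooth density, the values of $f$ in the best window may be far larger than $f(x)$, and bias reduction can be costly. We therefore ask how accurately $f(x)$ can be estimated at each particular density, and whether the data can select a jackknife that achieves this accuracy.

For smoothness $s\le2$, Patschkowski and Rohde (2016) gave an adaptive estimate with error of order
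$$(f(x)/n)^{s/(2s+d)}+n^{-s/(s+d)} \tag{1.1}$$
up to logarithms, together with lower bounds. Their theory stops at $s=2$. They conjectured that different behavior sets in beyond it; see the discussion in Han, Jiao, Weissman and Wu (2020, Section 1.1).

Our benchmark is the local form of the Hellinger modulus of Donoho and Liu (1991). The global modulus determines the minimax rate over a convex class; see also Polyanskiy and Wu (2021). Local moduli were used as benchmarks under shape constraints by Cai, Low and Xia (2013) and Cai and Low (2015). Compton and Valiant (2025) found both attainable and unattainable cases of a similar benchmark in location problems.

In this paper we decide the question for Hölder balls of every order and dimension. The benchmark is attainable up to logarithms when $d=1$ or $s\le4$ (Theorem 3.1), and in no other case (Theorem 3.3). For $s\le4$ it is given, up to a logarithm, by a formula with two bandwidths (Theorem 3.2). For every $s>2$ we also find the rate that replaces (1.1), again up to logarithms. If smoothness is assumed only at the point $x$, the threshold disappears (Theorem 3.4).

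The construction uses two familiar ideas: intersecting confidence intervals (Goldenshluger and Nemirovski, 1997), and choosing a simple function that fits the data on many sets (Davies and Kovac, 2004). Lemma 3.3 is in the spirit of the analysis of nonnegative functions with four derivatives by Fefferman and Phong (1978). We do not claim that the powers of $\log n$ are sharp, and we do not study computation.

## 2. Pseudovalues and Jackknife Intervals

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. Write $F(S)=\int_Sf$, let $F_n$ be the empirical measure, and let $|S|$ denote volume. For $s=r+\alpha$, with $r\ge0$ an integer and $0<\alpha\le1$, put
$$\|g\|_s=\max_{j\le r}\sup|\nabla^jg|+\sup_{y\ne z}\frac{|\nabla^rg(y)-\nabla^rg(z)|}{|y-z|^\alpha}.$$
Let $\mathcal F_L$ be the set of densities with $\|f\|_s\le L$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $s,d,L$. Throughout, $n$ exceeds a constant of the same kind.

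For nonnegative functions let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. The benchmark at $f\in\mathcal F_L$ is
$$\omega_n(f,x)=\sup\{|g(x)-f(x)|:\ g\in\mathcal F_{2L},\ H^2(f,g)\le1/n\}. \tag{2.1}$$
For such $f$ and $g$, the laws of the sample have affinity at least $(1-1/2n)^n\ge1/2$. Their total variation distance is therefore below $0.87$, and no estimate can reliably separate $f(x)$ from $g(x)$. The larger radius leaves room to perturb densities on the boundary of $\mathcal F_L$.

A *box* is a rectangular parallelepiped of positive volume, in any position and orientation. Fix a countable dense family $\mathcal S$ of boxes. For $S_1,\dots,S_k\in\mathcal S$ and rational weights $\gamma_j$, define
$$K_\gamma=\sum_j\gamma_j\frac{1_{S_j}}{|S_j|},\qquad f_\gamma=\sum_j\gamma_j\frac{F_n(S_j)}{|S_j|}=\frac1n\sum_iK_\gamma(X_i). \tag{2.2}$$
This is a generalized jackknife of uniform kernel estimates, with pseudovalues $K_\gamma(X_i)$. With a uniform kernel, the estimate of Rustagi and Dynin corresponds to two intervals with weights $\gamma$ and $1-\gamma$. As an estimate of $f(x)$ on $\mathcal F_{2L}$, (2.2) has bias at most
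$$\Delta_\gamma(x)=\sup_{\|g\|_s\le2L}\Big|\int K_\gamma g-g(x)\Big|.$$

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). If a class of sets has shatter coefficients $m(\cdot)$, then
$$\Pr\Big\{\sup_S\frac{F(S)-F_n(S)}{\sqrt{F(S)}}>t\Big\}\le4m(2n)e^{-nt^2/4},$$
and the same holds with $F$ and $F_n$ interchanged. A box is an intersection of $2d$ half-spaces, so $m$ grows polynomially. Put $\varepsilon_n=C\log n/n$ and
$$I(S)=\{p\ge0:\ |\sqrt p-\sqrt{F_n(S)}|\le\sqrt{\varepsilon_n}\}.$$
For a suitable $C$ depending only on $d$, the event
$$\mathcal E=\{F(S)\in I(S)\text{ for all }S\in\mathcal S\} \tag{2.3}$$
has probability at least $1-n^{-2}$.

Each jackknife thus supplies an interval
$$I_\gamma(x)=\Big\{\sum_j\gamma_jp_j/|S_j|+e:\ p_j\in I(S_j),\ |e|\le\Delta_\gamma(x)\Big\}.$$
Let $I_J(x)$ be the intersection of all these intervals. The jackknifed estimate $f_J(x)$ is its midpoint, or $0$ if it is empty.

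Call a continuous function $g$ *compatible* if $\int_Sg\in I(S)$ for all $S\in\mathcal S$. Such a function is nonnegative, so the next lemma shows that $f_J\ge0$.

**Lemma 2.1.** $I_J(x)=\{g(x):\ g\text{ compatible},\ \|g\|_s\le2L\}$.

**Proof:** The right side clearly lies in every $I_\gamma(x)$. Conversely, let $t\in I_J(x)$ and fix $S_1,\dots,S_k$. The ball $\|g\|_s\le2L$ is convex, and it is compact under locally uniform convergence.

Suppose its image under $g\mapsto(g(x),\int_{S_1}g,\dots,\int_{S_k}g)$ misses $\{t\}\times\prod I(S_j)$. Then a linear form strictly separates these two compact convex sets. After a small perturbation and a rescaling, its coefficients are $1,-\gamma_1/|S_1|,\dots,-\gamma_k/|S_k|$ with rational $\gamma_j$. This gives $t\notin I_\gamma(x)$, a contradiction. So any finite set of constraints can be met with $g(x)=t$, and by compactness all can. ∎

There is also a version that uses neither $s$ nor $L$. For $t>0$, consider the compatible functions with $\|g\|_{t'}\le\log n$ for all $0<t'\le t$. These sets are compact and nested, so the nonempty ones have a common member. Call it $\hat f$, and take $\hat f=0$ if all are empty. Our bounds hold for any choice of this member. If $f\in\mathcal F_L$, then on $\mathcal E$ the set with $t=s$ contains $f$. Hence $\hat f$ is compatible and $\|\hat f\|_s\le\log n$.

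## 3. Properties of the Jackknifed Estimate at Each Density

**Theorem 3.1.** Suppose that $d=1$ or $s\le4$, and let $f\in\mathcal F_L$. On the event $\mathcal E$, for all $x$,
$$|f_J(x)-f(x)|\le\operatorname{length}I_J(x)\le C\,\omega_n(f,x)\log^2n .$$
The same bound holds for $|\hat f(x)-f(x)|$ on $\mathcal E$. It also holds for the root mean squared errors of both estimates at each $x$.

To evaluate the benchmark, let $B_h$ be the closed ball of radius $h$ about $x$, and put
$$a(h)=h^s+\sup_{B_h}f,\qquad \Gamma(h)=h^{2s}\int_{B_h}\frac{dy}{f(y)+h^s}.$$
Let $h_0$ solve $\Gamma(h)=1/n$, and let $h_1$ be the smallest positive root of $nh^{2s+d}=a(h)$. Both equations balance squared bias against variance. The first uses the harmonic mean of $f+h^s$ over the window, and the second uses its maximum.

**Theorem 3.2.** Let $s\le4$ and $f\in\mathcal F_L$, and put
$$\Psi_n=h_0^s+\sqrt{\frac{f(x)}{nh_1^d}} .$$
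Then $c\,\Psi_n/\log n\le\omega_n(f,x)\le C\,\Psi_n\log n$.

For the proofs we take $x=0$ and write
$$p=f(0),\qquad\omega=\omega_n(f,0),\qquad a_1=a(h_1),\qquad\sigma=\sqrt{p/(nh_1^d)}=h_1^s\sqrt{p/a_1}.$$
Both $h_0$ and $h_1$ lie between $cn^{-1/(s+d)}$ and $Cn^{-1/(2s+d)}$. Also $\Gamma(Ah)\ge A^s\Gamma(h)$ for $A\ge1$. Hence, for $M\ge1$,
$$\Gamma(h)\le M/n\quad\text{implies}\quad h^s\le Mh_0^s. \tag{3.1}$$

Fix a smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $B_{1/2}$ and supported in $B_1$. Let $\|g\|_s\lesssim1$ and $h\le1$. Taylor's theorem and the equivalence of norms on polynomials give, for each fixed $A$,
$$\sup_{B_{Ah}}|\nabla^jg|\lesssim h^{-j}\big(h^s+\sup_{B_h}|g|\big),\qquad j\le r. \tag{3.2}$$
By Leibniz' rule it follows that
$$\sup_{B_h}|g|\lesssim h^s\quad\text{implies}\quad\|g\,\chi(\cdot/h)\|_s\lesssim1. \tag{3.3}$$
We shall also use the bound $(\sqrt{f+u}-\sqrt f)^2\le\min(u^2/f,|u|)\le2u^2/(f+|u|)$.

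Call $u$ *admissible* if $\|u\|_s\lesssim1$, $f+u\ge0$, and
$$\Big|\int_Su\Big|\lesssim\sqrt{F(S)/n}+1/n\quad\text{for every box }S. \tag{3.4}$$
There are two sources of such functions.

(i) On $\mathcal E$, a compatible $g$ satisfies $|\int_S(g-f)|\le4\sqrt{\varepsilon_nF(S)}+4\varepsilon_n$ for $S\in\mathcal S$, and by continuity for all boxes. If also $\|g\|_s\lesssim\log n$, then $(g-f)/\log n$ is admissible.

(ii) If $g$ is as in (2.1), then $g-f$ is admissible. Indeed, by the Cauchy–Schwarz inequality,
$$\int_S|g-f|\le2\sqrt{F(S)/n}+1/n\quad\text{for every measurable }S. \tag{3.5}$$

**Lemma 3.1.** If $u$ is admissible and $f\le b$ on a box $S$, then
$$\sup_S|u|\lesssim(\operatorname{diam}S)^s+\sqrt{\frac b{n|S|}}+\frac1{n|S|}.$$

**Proof:** Divide each side of $S$ into $r+1$ equal parts. A polynomial of degree at most $r$ with mean zero on every cell vanishes. For $d=1$ this holds because it has $r+1$ roots, and the general case follows by taking tensor products. So the supremum of such a polynomial on $S$ is at most a constant times its largest absolute cell mean. By affine invariance the constant does not depend on $S$. Apply this to the Taylor polynomial of $u$ at the center of $S$, and use (3.4) on each cell. ∎

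**Lemma 3.2.** Let $M\ge1$, and let $u$ have compact support. If $\|u\|_s\le M$, $f+u\ge0$ and $H^2(f,f+u)\le M/n$, then $|u(0)|\lesssim M\omega$.

**Proof:** Let $\lambda=c/M$ with $c$ small, and let $Z=\int(f+\lambda u)$. By convexity $H^2(f,f+\lambda u)\le c/n$, and so $|\sqrt Z-1|\le\sqrt{c/n}$. The density $g=(f+\lambda u)/Z$ then lies in $\mathcal F_{2L}$ and has $H^2(f,g)\le4c/n\le1/n$. Therefore
$$|\lambda u(0)-(Z-1)p|\le2\omega .$$
First apply this to $u=n^{-1/2}f\chi(\cdot/\rho)$, with $\rho$ fixed so that $L|B_\rho|\le1/2$. It gives $pn^{-1/2}\lesssim\omega$. For general $u$ we then have $|Z-1|p\lesssim\omega$, and the lemma follows. ∎

Taking $u=h_0^s\chi(\cdot/h_0)$, we obtain
$$n^{-s/(s+d)}\lesssim h_0^s\lesssim\omega. \tag{3.6}$$

The next lemma is where four derivatives enter. It says that, up to a logarithm, one slab carries as much information as the whole window.

**Lemma 3.3.** Let $s\le4$, $h\le1$ and $a=a(h)$. There are a number $b\ge h^s$ and a box $S$, with center $z$ and diameter at most $2h$, such that:

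(a) $f\lesssim b$ on $S$, and $|S|\gtrsim h^d\sqrt{b/a}$;

(b) $\Gamma(h)\lesssim h^{2s+d}(ab)^{-1/2}\log(2/h)$;

(c) either $z=0$, or else $s>2$, $|z|\lesssim h\sqrt{p/a}$ and $|\nabla f(0)|\gtrsim\sqrt{pa}/h$.

**Proof:** Adding a multiple of $h^s$ to the Taylor polynomial of $f$ gives a polynomial $P$ of degree at most $r\le3$ with
$$f(hy)+h^s\le P(y)\le f(hy)+C_0h^s\quad(y\in B_7),$$
and $\nabla P(0)=h\nabla f(0)$ when $r\ge1$. Let $\mu=\min_{B_1}P$, and let $\zeta$ minimize $\tilde P=P+\mu|y|^2$ over $B_7$. The minimum is at most $2\mu$, so $|\zeta|\le\sqrt2$. Thus $\zeta$ is an interior point and
$$\tilde P(\zeta+v)=m+\Lambda(v)+R(v),$$
where $m\ge h^s$, $\Lambda$ is a quadratic form and $R$ is a cubic form.

Comparing $\zeta$ with $\zeta\pm v$ gives $|R(v)|\le\Lambda(v)$ for $|v|\le5$. By homogeneity, $|R(v)|\le\Lambda(v)/2$ for $|v|\le5/2$. Also $\tilde P\le2P$ on $B_1$. Hence
$$P(y)\le m+2\Lambda(y-\zeta)\ \ \text{if }|y-\zeta|\le5,\qquad P(y)\ge\tfrac14\{m+\Lambda(y-\zeta)\}\ \ \text{if }|y|\le1. \tag{3.7}$$
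Choose axes so that $\Lambda(v)=\sum\lambda_iv_i^2$ with $\lambda_1\ge\lambda_2\ge\dots\ge0$, and put $\lambda_2=0$ if $d=1$. Then $a\asymp m+\lambda_1$. Define $b=m+\lambda_2$.

For $A\ge m$ we have
$$\int_{-5/2}^{5/2}\frac{dv_1}{A+\lambda_1v_1^2}\lesssim\frac1{\sqrt{Aa}},\qquad\int_{-5/2}^{5/2}\frac{dv_2}{\sqrt{m+\lambda_2v_2^2}}\lesssim\frac{\log(2b/m)}{\sqrt b}.$$
Take $A=m+\lambda_2v_2^2$ and use (3.7). Since $b/m\lesssim h^{-s}$, this proves (b).

Put $y^*=0$ if $P(0)\le\max(8,2C_0)\,b$, and $y^*=(\zeta_1,0,\dots,0)$ otherwise. In both cases $\Lambda(y^*-\zeta)\lesssim b$. Consider the box centered at $y^*$ with half-width $\{b/(d(m+\lambda_1))\}^{1/2}$ along the first axis and $d^{-1/2}$ along the others. On it $P\lesssim b$ by (3.7). Its dilate by $h$ is the required $S$, with $z=hy^*$. This proves (a).

It remains to check (c) in the second case. There $p\le P(0)\le2p$. From $8m<P(0)\le m+4\lambda_1$ we get $\lambda_1\asymp a$. From $\lambda_1\zeta_1^2\le4P(0)$ we then get $|y^*|\lesssim\sqrt{p/a}$.

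The polynomial $Q(t)=P(ty^*)$ is positive on $[-4,4]$, and $Q(1)\le4b\le Q(0)/2$. This is impossible for affine $Q$, so $s>2$. Write $Q(t)=Q(0)+Q'(0)t+t^2l(t)$ with $l$ affine. Positivity at $\pm4$ gives $l(1)\ge-\{Q(0)+4|Q'(0)|\}/16$. Therefore
$$\tfrac12Q(0)\ge Q(1)\ge\tfrac{15}{16}Q(0)-\tfrac54|Q'(0)|.$$
Thus $h|\nabla f(0)|\,|y^*|\ge|Q'(0)|\ge p/3$, which completes (c). ∎

**Proof of Theorems 3.1 and 3.2:** We show that every admissible $u$ satisfies
$$|u(0)|\lesssim\omega\log n. \tag{3.8}$$
By Lemma 2.1 and (i), this gives the bounds of Theorem 3.1 on $\mathcal E$. The complement of $\mathcal E$ adds $O(n^{-2}\log^2n)$ to the mean squared errors, which is negligible by (3.6).

For $s\le4$ we prove the stronger pair of inequalities
$$|u(0)|\lesssim h_0^s\log n+\sigma,\qquad\sigma\lesssim\omega\log n. \tag{3.9}$$
With (ii) and (3.6), these give both (3.8) and Theorem 3.2.

Apply Lemma 3.1 to the cube circumscribed about $B_{h_1}$, on which $f\lesssim a_1$. This yields
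$$\sup_{B_{h_1}}|u|\lesssim h_1^s. \tag{3.10}$$
Let $A_1$ be a large constant. If $a_1\le A_1h_1^s$, then $\Gamma(h_1)\lesssim h_1^{s+d}\lesssim1/n$. So $h_1^s\lesssim h_0^s$ by (3.1), and (3.8) and (3.9) follow. From now on assume $a_1>A_1h_1^s$.

*The case $s\le4$.* We have $f(y)\le f(y)+f(-y)$, and the even part of the Taylor polynomial of $f$ has degree at most two. Hence $a_1\lesssim(h_1/h)^2a(h)+h_1^s$ for $h\le h_1$. For large $A_1$ this becomes
$$a(h)/h^2\gtrsim a_1/h_1^2\qquad(h\le h_1). \tag{3.11}$$

For the first inequality in (3.9), let $h^s=h_0^s\log n$. By (3.10) we may assume $h\le h_1$. Since $\Gamma(h)\ge\log n/n$, the box of Lemma 3.3 satisfies
$$\frac b{n|S|}\lesssim\frac{\sqrt{ab}}{nh^d}\lesssim h^{2s}.$$
As $b\ge h^s$, Lemma 3.1 gives $|u(z)|\lesssim h^s$. If $z\ne0$, then (3.2), (3.10), (3.11) and part (c) give
$$|u(0)-u(z)|\lesssim h_1^{s-1}|z|\lesssim h_1^s\sqrt{p/a_1}=\sigma .$$

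For the second inequality, let $h^s=\sigma$, so that $h\le h_1$. By (3.6) we may assume $h\ge h_0$. Apply Lemma 3.3 again. If $z=0$, then $p\lesssim b$ and $p\le a$, so
$$\Gamma(h)\lesssim\sigma^2h_1^dp^{-1}\log n=\log n/n .$$
Now (3.1) and (3.6) give the claim.

Otherwise $s>2$, and $|\nabla f(0)|\gtrsim\sqrt{pa_1}/h_1$ by (3.11). Let $v$ have length $h_1^{s+1}/a_1\le h_1$ and the direction of $\nabla f(0)$. Consider the local shift
$$u_1(y)=\chi(y/h_1)\{f(y+v)-f(y)\}.$$
The function $f+u_1$ lies between $f$ and $f(\cdot+v)$, and $\|u_1\|_s\lesssim1$ by (3.2) and (3.3).

By (3.2), $|\nabla^2f|\lesssim a_1/h_1^2$ on $B_{Ch_1}$. For $y\in B_{2h_1}$, take a step of length $h_1\sqrt{f(y)/a_1}$ against the gradient. Since $f\ge0$, we obtain $|\nabla f(y)|^2\lesssim f(y)a_1/h_1^2$, an inequality going back to Glaeser (1963). So $\sqrt f$ has Lipschitz constant $C\sqrt{a_1}/h_1$ on $B_{2h_1}$, and
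$$H^2(f,f+u_1)\lesssim h_1^{d-2}a_1|v|^2=1/n .$$
Lemma 3.2 gives $|u_1(0)|\lesssim\omega$. On the other hand,
$$u_1(0)\ge|\nabla f(0)||v|-Ca_1|v|^2/h_1^2\ge c\sigma-C/(nh_1^d).$$
Finally $1/(nh_1^d)\lesssim n^{-s/(s+d)}\lesssim\omega$. Hence $\sigma\lesssim\omega$, and (3.9) is proved.

*The case $d=1$, $s>4$.* Let $T$ be the Taylor polynomial of $f$ at $0$. For large $A_1$ we have $\sup_{B_{h_1}}|T|\asymp a_1$. At each point of $B_{h_1}$, some $j\le r$ therefore has $|T^{(j)}|\gtrsim a_1h_1^{-j}$. This persists over an interval of length $ch_1$, because $|T^{(j+1)}|\lesssim a_1h_1^{-j-1}$. Moreover $|f^{(j)}-T^{(j)}|\lesssim h_1^{s-j}$. So, for large $A_1$, $B_{h_1}$ splits into a bounded number of intervals, on each of which
$$|f^{(j)}|\gtrsim a_1h_1^{-j}\quad\text{for some }j\le r. \tag{3.12}$$

If $j=0$, then $f\asymp a_1$ on the interval. If $j\ge1$, Rolle's theorem shows that $f$ has at most $j$ monotone pieces there, and we cut these at the levels $2^i/n$, $i\ge0$. We obtain $O(\log n)$ intervals $S$. On each, either $f\le1/n$ or $f\asymp b_S$, where $b_S=\sup_Sf$.

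Taking a $j$th difference in (3.12) gives
$$b_S\gtrsim a_1(|S|/h_1)^j\gtrsim n|S|^{2s+1}.$$
So Lemma 3.1 reduces to $\sup_S|u|\lesssim\sqrt{b_S/(n|S|)}+1/(n|S|)$. If $nb_S|S|\le1$, then $\int_S|u|\lesssim1/n$. Otherwise $f\asymp b_S$ on $S$, and $\int_Su^2/f\lesssim1/n$. Summing over $S$,
$$H^2\big(f,\ f+u\,\chi(\cdot/h_1)\big)\lesssim\log n/n .$$
Now (3.10), (3.3) and Lemma 3.2 give (3.8). ∎

The following corollary gives the rate in terms of $f(x)$ alone, in every dimension. It shows that (1.1) does not extend beyond $s=2$.

**Corollary.** Let $s>2$, and put
$$\psi_n(p)=(p/n)^{s/(2s+d)}+\begin{cases}p^{1/4}n^{-1/2}+n^{-2/3},&d=1,\\ n^{-s/(2s+d-2)},&d\ge2.\end{cases}$$
For $f\in\mathcal F_L$, on $\mathcal E$ we have $|f_J(x)-f(x)|\lesssim\psi_n(f(x))\log n$ for all $x$. Moreover, for $0\le p\le c$,
$$\psi_n(p)/\log n\lesssim\sup\{\omega_n(f,x):f\in\mathcal F_L,\ f(x)=p\}\lesssim\psi_n(p).$$

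**Proof:** We have $f(y)\le f(y)+f(-y)\le2p+C|y|^2$. So for admissible $u$, Lemma 3.1 gives
$$|u(0)|\lesssim h^s+\sqrt{(p+h^2)/(nh^d)}+1/(nh^d).$$
For $d\ge2$ take $h=\max\{(p/n)^{1/(2s+d)},n^{-1/(2s+d-2)}\}$. For $d=1$ take $h=\min\{(p'/n)^{1/(2s+1)},\sqrt{p'}\}$, where $p'=\max(p,n^{-2/3})$. With (i) and (ii), these choices give both upper bounds.

For small $p$, the class $\mathcal F_L$ contains densities equal near $0$ to $p$ and to $p+c|y|^2$. For the first, $\Gamma(h)\lesssim h^{2s+d}/p$. For the second, $\Gamma(h)$ is at most a constant times
$$h^{2s}(p+h^s)^{-1/2}\ \ (d=1),\qquad h^{2s}\log(2/h)\ \ (d=2),\qquad h^{2s+d-2}\ \ (d\ge3).$$
Set $h^s$ equal to each nonzero term of $\psi_n(p)$ in turn, and use (3.1) and (3.6). ∎

We now show that the restriction in Theorem 3.1 cannot be removed by any method.

**Theorem 3.3.** Let $d\ge2$, $s>4$ and $L>0$. There is $\kappa=\kappa(s,d)>0$ such that, for all large $n$ and every estimate $T_n$, some $f\in\mathcal F_L$ satisfies
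$$\Pr\{|T_n-f(x)|\ge n^\kappa\omega_n(f,x)\}\ge1/4 .$$

**Remarks:**

(i) Near a surface on which $f$ vanishes to fourth order, the slope of $f$ can be measured very precisely. We cover a random half of the surface with faint bumps. A test designed for a given $f$ can pool the uncovered patches, but the sample does not reliably identify them.

(ii) Even in the range of Theorem 3.1, a kernel of fixed shape can lose a power of $n$. Let $d=1$, $s=4$, and $f(y)=c(y-D)^2$ near $x=0$, with $D=n^{-5/21}$. Then $h_0\asymp n^{-1/6}$, $h_1\asymp n^{-1/7}$ and $\Psi_n\asymp n^{-2/3}$. For a fixed bounded kernel with compact support and any small bandwidth $h$, the variance is at least $c(h^2+D^2)/(nh)\ge cD/n$. The standard deviation is thus at least $cn^{-13/21}$. This includes the jackknife of such a kernel with a fixed ratio of bandwidths.

**Proof:** Take $x=0$. Write $A\ll B$ if $A/B=O(n^{-c})$ for some $c=c(s,d)>0$.

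*Scales.* Define $\ell,w,h,k,\eta,D$ by
$$w^4=\ell^s,\qquad nw^5\ell^{d-1}=1,\qquad nh^{2s+d-3}=w,\qquad nk^{2s+d-4}=1,$$
$$\eta=h^{s-1},\qquad D^2k^{s-2}=w^4 .$$
Then $h=\ell^{1-\mu_1}$ and $k=\ell^{1-\mu_2}$, where
$$\mu_1=\frac{s-4}{2(2s+d-3)},\qquad\mu_2=\frac{3(s-4)}{4(2s+d-4)},\qquad0<\mu_1<\mu_2<1 .$$
Substitution gives
$$\frac\eta{w^3}=\ell^{(d-1)\mu_1/2},\qquad\Big(\frac{w^4}{\eta D}\Big)^2=\ell^{2(s-1)\mu_1-(s-2)\mu_2},\qquad D^2=\ell^{2+(s-2)\mu_2}.$$
The second exponent is positive because $(s-1)/(2s+d-3)>(s-2)/(2s+d-4)$. Hence
$$w\ll\ell\ll h\ll k\ll1,\qquad D\ll\ell,\qquad\eta\ll w^3,\qquad w^4\ll\eta D. \tag{3.13}$$

*The densities.* Write $y=(y_1,y')$ and $t=y_1+D$. Let $\pi\ge0$ be smooth and supported in $[-2/3,2/3]^{d-1}$, with integer translates summing to one. Put $\pi_j(y')=\pi(y'/\ell-j)$ for $j\in\mathbb Z^{d-1}$. For $\theta\in[0,1]$ and $\xi_j\in\{0,1\}$, define
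$$e(y)=(\eta t+\eta^{4/3})\,\chi\big((t,y')/h\big),\qquad q_{\theta,\xi}=\varphi\cdot\Big\{t^4+\theta e+w^4\sum_j\xi_j\pi_j\Big\}.$$
Here $\varphi$ is the multiple of $\chi(\cdot/R)$ with $\int\varphi y_1^4=1$.

Since $\eta|t|\le t^4+\eta^{4/3}$, we have $0\le t^4+\theta e\lesssim t^4+\eta^{4/3}$. The functions $e$ and $w^4\sum\xi_j\pi_j$ have bounded Hölder norms, so $\|q_{\theta,\xi}\|_s\lesssim R^{-d}$ for $R\ge1$. Fix $R$ so that this norm is at most $L/2$.

The total mass is $Z_0+O(w^4+h^{s+d})$, where $Z_0=\int\varphi t^4\to1$. Thus $f_{\theta,\xi}=q_{\theta,\xi}/\int q_{\theta,\xi}$ lies in $\mathcal F_L$. By (3.13), uniformly in $\theta$ and $\xi$,
$$f_{\theta,\xi}(0)=\varphi(0)Z_0^{-1}(D^4+\theta\eta D)+o(\eta D). \tag{3.14}$$
Let the $\xi_j$ be independent fair bits.

*The benchmark is small.* Put $\rho=n^{-\delta}h$ and $\tau=n^{-d\delta}w$. By (3.13), and since $d\ge2$, we can fix $\delta=\delta(s,d)>0$ so that
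$$\ell\ll\rho,\qquad\tau^3\ge\eta,\qquad n\tau^5\rho^{d-1}\ge1 .$$
Let $E$ be the set of $y'\in[-\rho,\rho]^{d-1}$ with $\sum\xi_j\pi_j(y')=0$. If $\xi_j=0$, this sum vanishes on the cube $\ell(j+[-1/3,1/3]^{d-1})$. By the law of large numbers, $|E|\ge c\rho^{d-1}$ with probability tending to one. Call such $\xi$ *good*.

Let $f=f_{\theta,\xi}$ with $\xi$ good, and let $u=g-f$ with $g$ as in (2.1). Use the coordinates $(t,y')$, in which the point of estimation is $(D,0)$.

Everywhere $f\lesssim t^4+w^4$. Lemma 3.1 on $[-w,w]\times[-\ell,\ell]^{d-1}$ gives $|u(0,0)|\lesssim w^4$. On $[-k,k]^d$ it gives $|u|\lesssim k^s$, and so $|\partial_t^2u|\lesssim k^{s-2}$ there by (3.2).

For each $y'$, Taylor's theorem in $t$ and the equivalence of norms on polynomials give
$$|\partial_tu(0,y')|\lesssim\tau^{-2}\int_{-\tau}^\tau|u(t,y')|\,dt+\tau^{s-1}.$$
On $[-\tau,\tau]\times E$ we have $f\lesssim\tau^4$. Hence, by (3.5),
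$$\frac1{|E|}\int_E|\partial_tu(0,y')|\,dy'\lesssim\sqrt{\frac\tau{n\rho^{d-1}}}+\tau^{s-1}=n^{-\delta/2}\eta+\tau^{s-1}.$$

On $[-\rho,\rho]^{d-1}$, the function $\partial_tu(0,\cdot)$ is within $C\rho^{s-1}$ of a polynomial of degree less than $r$. The Remez inequality (Brudnyi and Ganzburg, 1973) bounds such a polynomial on a cube by a constant times its supremum on any subset of fixed relative measure. Apply it to the part of $E$ where the absolute value of the polynomial is at most twice its mean over $E$. Since $\tau\le\rho$, we get
$$|\partial_tu(0,0)|\lesssim n^{-\delta/2}\eta+\rho^{s-1}\ll\eta .$$
Expanding $u(D,0)$ about $(0,0)$ now gives
$$\omega_n(f_{\theta,\xi},0)\lesssim w^4+(n^{-\delta/2}\eta+\rho^{s-1})D+k^{s-2}D^2\ll\eta D. \tag{3.15}$$

*The slope cannot be detected.* We compare $\theta=0$ with a small constant $\theta=\theta_0$. Given $\xi$, take independent Poisson processes with intensities
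$$2n\varphi\pi_j\{t^4+\theta e+\xi_jw^4\}.$$
Only finitely many are nonzero, and their superposition has intensity $2nq_{\theta,\xi}$. They remain independent after averaging over $\xi$.

For the $j$th process, use the reference intensity $\nu_j=2n\varphi\pi_j(t^4+w^4)$. Let $\langle\cdot,\cdot\rangle_j$ and $\|\cdot\|_j$ refer to $L^2(\nu_j)$. Let $\mathcal L_A$ be the likelihood ratio of the Poisson process with intensity $(1+A)\nu_j$. Under the reference law, $\mathrm E\,\mathcal L_A\mathcal L_B=\exp\langle A,B\rangle_j$. Take
$$A=-\frac{w^4}{t^4+w^4},\qquad B=\frac{\theta_0e}{t^4+w^4}.$$
Integration in $t$ gives
$$\|A\|_j^2\lesssim nw^5\ell^{d-1}=1,\qquad\sum_j\|B\|_j^2\lesssim\theta_0^2nh^{d-1}\Big(\frac{\eta^2}w+\frac{\eta^{8/3}}{w^3}\Big)\lesssim\theta_0^2 .$$
With $b_j=\langle A,B\rangle_j$, it follows that
$$\mathrm E(\mathcal L_{A+B}-\mathcal L_A)^2=\exp(\|A\|_j^2)\big\{(\exp b_j-1)^2+\exp(2b_j)(\exp\|B\|_j^2-1)\big\}\lesssim\|B\|_j^2 .$$
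Likewise $\mathrm E(\mathcal L_B-1)^2\lesssim\|B\|_j^2$.

The two averaged laws of the $j$th process have densities $(1+\mathcal L_A)/2$ and $(\mathcal L_B+\mathcal L_{A+B})/2$. The first is at least $1/2$, so their squared Hellinger distance is at most $C\|B\|_j^2$. Squared Hellinger distance is subadditive over products. Hence, for small $\theta_0$, the two joint laws are within $1/4$ in total variation. The two error probabilities of any test then sum to at least $3/4$.

With probability tending to one, the superposition has at least $n$ points. Given $\xi$, a random choice of $n$ of them is a sample from $f_{\theta,\xi}$. Suppose that, for a small $c$, we had $\Pr\{|T_n-f_{\theta,\xi}(0)|\ge c\eta D\}<1/4$ for both values of $\theta$ and all good $\xi$. By (3.14), thresholding $T_n$ would give a test whose errors sum to at most $1/2+o(1)$. This is impossible, and (3.15) completes the proof. ∎

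The bound (3.15) used the smoothness of a derivative of $u$ away from the point of estimation. If only a Taylor expansion at that point is assumed, as in Sacks and Ylvisaker (1981), there are more alternatives and the benchmark becomes attainable.

Let $\|g\|_*$ be the least $M$ such that $|g|\le M$ everywhere and $|g(y)-T_g(y)|\le M|y|^s$ on $B_1$, for some polynomial $T_g$ of degree at most $r$. Define $\mathcal F_L^*$ and $\omega_n^*(f,0)$ with this norm in place of $\|\cdot\|_s$.

**Theorem 3.4.** For all $s,d,L$ there is an estimate $T_n$ such that, for every $f\in\mathcal F_L^*$,
$$|T_n-f(0)|\le C\omega_n^*(f,0)\log^3n$$
with probability at least $1-n^{-2}$.

**Proof:** Replace the boxes by the subsets of $B_1$ defined by at most five inequalities $P(y)+a|y|^s>0$ or $\ge0$, where $P$ has degree at most $r$ and $a$ is real. These form a Vapnik–Chervonenkis class, so (2.3) again has probability at least $1-n^{-2}$, with a new constant in $\varepsilon_n$.

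Fix a Hellinger-dense sequence in $\mathcal F_L^*$. Let $g$ be its first member with $|(\int_Sg)^{1/2}-F_n(S)^{1/2}|\le2\sqrt{\varepsilon_n}$ for all these sets. Put $T_n=g(0)$, or $0$ if there is no such member. On $\mathcal E$ a member exists, and
$$\Big|\int_S(g-f)\Big|\lesssim\sqrt{\varepsilon_nF(S)}+\varepsilon_n. \tag{3.16}$$

Let $q=T_g-T_f$, $U=\{y\in B_1:|q(y)|>4L|y|^s\}$ and $u=(g-f)1_U$. Then $f+u\ge0$, $\|u\|_*\le4L$ and $u(0)=T_n-f(0)$. On $U$, the function $u$ has the sign of $q$, with $|u|\asymp|q|$ and $f+|u|\asymp T_f+|q|$.

The part of $U$ where $|q|\le1/n$ contributes $O(1/n)$ to $H^2(f,f+u)$. Split the rest by the sign of $q$ and the dyadic sizes of $|q|$ and $T_f+|q|$. This gives $O(\log^2n)$ sets of our class. On one of them, say $S$, let $|u|\asymp A$ and $f+|u|\asymp B$. Then (3.16) gives $A^2|S|/B\lesssim\varepsilon_n$.

Hence $H^2(f,f+u)\lesssim\log^3n/n$. The proof of Lemma 3.2 applies unchanged to $\|\cdot\|_*$, and the theorem follows. ∎

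## 4. Confidence Bounds for Jackknife Estimates

Near a zero of $f$ the decisive boxes may hold only a few observations, so a normal approximation of Berry–Esseen type need not be accurate. The intervals $I_J(x)$ do not rely on one. For every $s$ and $d$, and every $f\in\mathcal F_{2L}$, they contain $f(x)$ for all $x$ with probability at least $1-n^{-2}$.

Call an interval for $f(x)$ *honest* if its coverage is at least $0.95$ throughout $\mathcal F_{2L}$.

**Theorem 4.1.**

(a) Every honest interval has expected length at least $0.03\,\omega_n(f,x)$ at every $f\in\mathcal F_L$.

(b) If $d=1$ or $s\le4$, the expected length of $I_J(x)$ is at most $C\omega_n(f,x)\log^2n$ at every $f\in\mathcal F_L$.

(c) If $d\ge2$ and $s>4$, every honest interval has expected length at least $0.2\,n^\kappa\omega_n(f,x)$ at some $f\in\mathcal F_L$.

**Proof:** (a) Let $g$ be as in (2.1). Under $f$, the interval contains both $f(x)$ and $g(x)$ with probability at least $1-0.05-0.05-0.87=0.03$.

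(b) This follows from Theorem 3.1 and (3.6), since $I_J(x)\subset[0,2L]$.

(c) Intersect the interval with $[0,2L]$ and apply Theorem 3.3 to its midpoint. At the resulting $f$, with probability at least $0.25-0.05$, the interval covers $f(x)$ while its midpoint errs by at least $n^\kappa\omega_n(f,x)$. ∎

Thus, when $d=1$ or $s\le4$, no honest interval improves on the expected length of $I_J(x)$ by more than a factor $C\log^2n$ at any density of $\mathcal F_L$, even an interval designed for that density.

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Statist.* 9, 323–375.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25, 423–456.

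Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* 32, 1093–1136.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Nat. Acad. Sci. USA* 75, 4673–4674.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 135–170.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. *Ann. Statist.* 48, 3228–3250.

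Jones, M. C. and Foster, P. J. (1993). Generalized jackknifing and higher order kernels. *J. Nonparametr. Statist.* 3, 81–94.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44, 255–287.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rustagi, J. S. and Dynin, S. Bias reduction of kernel density estimates.

Sacks, J. and Ylvisaker, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* 9, 334–346.

Schucany, W. R. and Sommers, J. P. (1977). Improvement of kernel type density estimators. *J. Amer. Statist. Assoc.* 72, 420–423.
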